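# The Cost of Mistrust for Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is meant to be prepared once, without knowledge of the prediction task, and then handed to users who cannot be trusted. We determine how well this can be done for individual fairness under an arbitrary similarity metric. A randomized representation has *slack* $L$ if every decision computed from it is $L$-Lipschitz. It has *cost of mistrust* $\epsilon$ if, on every task, its user can come within $\epsilon$ of the best 1-Lipschitz decision made from the raw data. For metrics on $n$ points, we prove that slack

$$\Theta\big(\min\{\sqrt{\log n}\,\log(1/\epsilon),\ \log n\}\big)$$

is sufficient and, in the worst case, necessary. For every finite metric, the least slack giving zero cost is within constant factors of the metric's distortion into random ultrametrics. If the input distribution is unknown, the optimal slack is $\Theta(\log n)$ already at constant cost, and it is $\Theta(\sqrt m\log(1/\epsilon))$ for Euclidean distance on $m$ features.

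## 1 Introduction

The data behind decisions about credit, employment and insurance is often collected by one organization and used by many others. Auditing all of their models is difficult. It would be easier to regulate the data, so that any model built on it is fair.

McNamara, Ong and Williamson [1] formalized this idea with three parties. A *data regulator* sets the fairness requirement, a *data producer* transforms the inputs without seeing any target labels, and a *data user* makes decisions from the transformed inputs. They called the resulting loss, relative to a trusted user with the raw data, the *cost of mistrust*.

Their group fairness guarantees hold against every user. Their guarantee for individual fairness, the requirement that similar people be treated similarly, covers only a user who voluntarily applies a fair rule. Their bounds on cost are in terms of reconstruction error. This leaves a basic question open. Can one representation force every user to be individually fair, while letting every user do as well as if they had been trusted?

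We answer this question, up to constant factors, for binary decisions:

1. **Cost of mistrust**: On any $n$-point metric, one representation makes every user $L$-Lipschitz and costs at most $\exp(-\Omega(L/\sqrt{\log n}))$ on every task, once $L$ exceeds a constant multiple of $\sqrt{\log n}$.
2. **Zero cost**: For each metric we characterize the least $L$ at which mistrust is free. The same quantity determines how much utility can be kept when the regulator insists on $L=1$.
3. **Optimality**: We prove a matching worst-case lower bound for all $n$ and all $\epsilon\le 1/20$.
4. **Unknown distribution**: We find the optimal trade-off when the producer does not know the input distribution, for general metrics and for Euclidean distance.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 gives a simpler method that has optimal slack when $\epsilon$ is constant. Section 5 discusses limitations and open problems. All proofs are in Section 6.

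## 2 Background

Dwork et al. [2] defined individual fairness as a Lipschitz condition and noted that it survives post-processing. They handle an untrusted user by having the data owner solve a linear program for that user's loss function, so the task must be disclosed. They also bound the reconstruction error of a task-independent mechanism on doubling metrics. Zemel et al. [3] proposed learning representations that transfer across tasks.

Within the model of [1], Ruoss et al. [4] certify individual fairness provided that the user's classifier is robust. Yeom and Fredrikson [5] show that additive noise makes any model fair for weighted $\ell_p$ metrics, and they evaluate utility experimentally. Neither work bounds the loss against the best fair decision on every task. For group fairness, Lechner et al. [6] rule out nontrivial representations that stay fair under every distribution. In differential privacy, a mechanism optimal for all users with monotone losses exists for a counting query [7], but not for several natural generalizations [8].

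The closest mathematical work concerns embedding earth mover's distance into $L_1$. Charikar [11] obtains such embeddings from random trees [9, 10]. Logarithmic lower bounds are known for the cube [12] and, recently, for grids [13, 14]. A zero-cost representation yields such an embedding, but it must also keep all decision probabilities in $[0,1]$. Our zero-cost construction adapts Charikar's to this constraint. The lower bounds in Theorem 4 are counterparts of [12–14] that tolerate additive error, and Lemma 5 is an information-theoretic analogue of the multiscale inequalities in [13, 14]. The $\sqrt{\log n}\,\log(1/\epsilon)$ rate and the converse in Theorem 2 are, to our knowledge, new.

Our proofs borrow several other ideas. Austin [15] and Eldan [16] decompose measures into concentrated pieces while tracking an entropy. Hardt and Rothblum [17] combine an entropy potential with square-root composition. Lemma 2 combines randomized telescoping sums [18] with nested bounds on a probability [19]. Munagala et al. [21] round fractional labellings to random ultrametrics using the method of Kleinberg and Tardos [20].

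## 3 Theoretical guarantees for individually fair representations

Let $\mathcal X$ be a finite set of $n\ge2$ possible inputs, with a metric $d\le1$. Truncating a metric at 1 does not change which decisions are fair. The input $X$ has distribution $P$. We write $c,C$ for positive absolute constants whose values may change, and $\mathrm{TV}$ for total variation distance.

### 3.1 Guaranteeing individual fairness

A *decision* is a function $h:\mathcal X\to[0,1]$ giving the probability of the outcome 1.

**Definition 1 (Individual fairness [2]).** A decision $h$ is *fair* if $|h(x)-h(y)|\le d(x,y)$ for all $x,y$. Let $\mathcal H$ be the set of fair decisions.

A *representation* $M$ maps each $x$ to a random output $Z$ with law $M_x$. The user picks any measurable *rule* $g$ from outputs to $[0,1]$. This gives the decision $Mg(x):=\mathbb E_{Z\sim M_x}g(Z)$.

**Definition 2 (Slack).** The slack of $M$ is

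$$L(M):=\max_{x\ne y}\frac{\mathrm{TV}(M_x,M_y)}{d(x,y)}.$$

By the definition of total variation, $L(M)$ is the least $L$ for which every user's decision $Mg$ is $L$-Lipschitz. This guarantee covers all pairs of individuals and does not depend on $P$. Randomization is needed: if a deterministic representation distinguishes two individuals, a user can treat them oppositely.

### 3.2 Guaranteeing the cost of mistrust

A *task* is a loss $\ell:\mathcal X\times\{0,1\}\to[0,1]$. The risk of a decision is

$$R_\ell(h):=\mathbb E\big[h(X)\ell(X,1)+(1-h(X))\ell(X,0)\big].$$

This includes cost-sensitive prediction of any target variable. Up to an additive constant and a factor $1+\lambda$, it also includes the risk $R_Y-\lambda R_S$ of [1], which penalizes group unfairness. Our baseline is a trusted user who sees $X$ and chooses the best fair decision.

**Definition 3 (Cost of mistrust).**

$$\mathrm{CM}_P(M):=\sup_\ell\Big[\min_g R_\ell(Mg)-\min_{h\in\mathcal H}R_\ell(h)\Big].$$

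**Lemma 1 (Cost as approximation error).**

$$\mathrm{CM}_P(M)=\max_{h\in\mathcal H}\min_g\mathbb E_P|h-Mg|,\qquad \sup_P\mathrm{CM}_P(M)=\max_{h\in\mathcal H}\min_g\|h-Mg\|_\infty.$$

**Theorem 1 (Guarantee for cost of mistrust).** Let $0<\epsilon\le1/2$. Suppose $\mathcal X$ is covered by $N\ge2$ balls of radius $\epsilon^2/800$; one may always take $N=n$. For every $P$ there is a representation $M$ with

$$\mathrm{CM}_P(M)\le\epsilon\qquad\text{and}\qquad L(M)\le C\sqrt{\ln N}\,\ln(1/\epsilon).$$

For inputs in the unit ball of any norm on $\mathbb R^m$, the volume bound on $N$ gives slack $O(\sqrt m\log^{3/2}(1/\epsilon))$, whatever the value of $n$.

The producer may also work from an estimate $\hat P$. Fairness is then unaffected. Since $|h-Mg|$ is $(1+L(M))$-Lipschitz, the cost grows by at most $1+L(M)$ times the earth mover's distance from $\hat P$ to $P$.

Bounding the cost by reconstruction error cannot give Theorem 1. Take the uniform distribution on $\{0,1\}^m$ with normalized Hamming distance. By Fano's inequality, reconstructing $X$ with mean error $1/4$ requires $I(X;Z)\ge cm$. Lemma 5 gives $I(X;Z)\le64L(M)$, so reconstruction requires slack of order $\log n$.

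### 3.3 Guaranteeing zero cost of mistrust

In this subsection $P$ has full support. By Lemma 1, zero cost means that every fair decision equals $Mg$ for some $g$. The user can then match the accuracy and group fairness statistics of any trusted decision, under any distribution.

**Definition 4 (Ultrametric distortion [9]).** An ultrametric is a metric $u$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$. Let $U(d)$ be the least $D$ for which some random ultrametric on $\mathcal X$ satisfies $u\ge d$ always and $\mathbb Eu\le Dd$.

Fakcharoenphol, Rao and Talwar [10] proved that $U(d)\le C\ln n$ for every $n$-point metric.

Let $L_0(d)$ be the infimum of the slack over representations with zero cost. We also consider a regulator who allows no slack. The *gain* of a decision $h$ is its improvement over the best constant decision, $\min\{R_\ell(0),R_\ell(1)\}-R_\ell(h)$. Let $\alpha(d)$ be the supremum of those $\alpha\in[0,1]$ for which some $M$ with $L(M)\le1$ lets the user obtain $\alpha$ times the trusted gain on every task.

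**Theorem 2 (Characterization for every metric).** For every finite metric $d\le1$,

$$\frac{U(d)}{256}\le L_0(d)\le8U(d),\qquad \frac1{8U(d)}\le\alpha(d)\le\frac{256}{U(d)}.$$

### 3.4 Optimality of the guarantees

Let $\Lambda(n,\epsilon)$ be the supremum of $\inf\{L(M):\mathrm{CM}_P(M)\le\epsilon\}$ over all $(\mathcal X,d,P)$ with $|\mathcal X|\le n$. The following is our main result.

**Theorem 3 (Tight trade-off between fairness and cost).** For all $n\ge2$ and $0\le\epsilon\le1/20$,

$$c\,\Phi\le\Lambda(n,\epsilon)\le C\,\Phi,\qquad\text{where }\ \Phi:=\min\big\{\sqrt{\ln n}\,\ln(1/\epsilon),\ \ln n\big\}.$$

The worst-case cost at slack $L$ therefore has three regimes:

- For $L\le c\sqrt{\ln n}$, it is at least a constant.
- For $C\sqrt{\ln n}\le L\le c\ln n$, it is $\exp(-\Theta(L/\sqrt{\ln n}))$.
- For $L\ge C\ln n$, it is zero.

### 3.5 Guaranteeing utility under an unknown distribution

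The representation in Theorem 1 depends on $P$. The next result shows that this dependence is what permits the square root.

**Theorem 4 (Tight bounds for an unknown distribution).** Let $0<\epsilon\le1/20$, and require $\sup_P\mathrm{CM}_P(M)\le\epsilon$. Up to absolute constant factors, the worst-case slack needed is

- (a) $\ln n$, over metrics on at most $n$ points;
- (b) $\sqrt m\,\ln(1/\epsilon)$, over finite subsets of $\mathbb R^m$ with $d(x,y)=\min\{1,\|x-y\|_2\}$.

## 4 Practical approach

The construction behind Theorem 1 searches over all fair decisions. When $\epsilon$ is constant, the optimal order of slack is also achieved by a learned feature map with Gaussian noise.

For $t=1,\dots,T$, the producer proceeds as follows.

1. Let $X'$ be a conditionally independent copy of $X$ given $Z_1,\dots,Z_{t-1}$.
2. Among maps $F:\mathcal X\to\mathbb R^n$ with $\|F(x)-F(y)\|_2\le d(x,y)$ for all $x,y$, choose $F_t$ maximizing $\mathbb E\|F(X)-F(X')\|_2^2$ to within a factor of 2.
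3. Set $Z_t:=F_t(X)+G_t$, where $G_t$ is an independent standard Gaussian vector.

The user receives $(Z_1,\dots,Z_T)$. Step 2 is a semidefinite program of the kind used in maximum variance unfolding [23], and its coefficients can be estimated by simulation. To certify the fairness of this scheme, the regulator needs only to check the constraints in step 2.

**Theorem 5 (Guarantee for Gaussian features).** Let $H(P)\le\ln n$ be the entropy of $P$. This representation satisfies

$$L(M)\le\sqrt T/2,\qquad \mathrm{CM}_P(M)\le\sqrt{10H(P)/T}.$$

## 5 Conclusion and future work

Individual fairness can be enforced on untrusted users by a single representation that serves every binary task. We found the worst-case price of doing so up to constants, and characterized the price of zero cost for every metric.

The results have limits. As in [2], fairness concerns probabilities of outcomes, and it applies to one release per individual. The cost of mistrust compares optimal rules, so it excludes the user's estimation error. We do not enforce statistical parity beyond what the Lipschitz condition implies. The constants have not been optimized.

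Open problems include an efficient algorithm matching Theorem 1 for small $\epsilon$, the optimal slack for Euclidean distance when $P$ is known, and decisions with many outcomes.

## 6 Proofs of theoretical guarantees

Write $M(z|x)$ for the density of $M_x$ with respect to $\sum_yM_y$. For general output spaces, sums over $z$ stand for integrals against that measure. Let $\mathrm{clip}(t):=\min\{1,\max\{0,t\}\}$. Information is measured in bits in Section 6.2 and in nats elsewhere.

### 6.1 Preliminary lemmas

**Proof of Lemma 1.** The function $\omega:=\ell(\cdot,1)-\ell(\cdot,0)$ ranges over $[-1,1]^{\mathcal X}$, and $R_\ell(Mg)-R_\ell(h)=\mathbb E_P[\omega(Mg-h)]$. The set of decisions $Mg$ is convex, and it is compact by weak\* compactness of the set of rules. For any decision $h$, the minimax theorem gives

$$\max_\ell\min_g\,[R_\ell(Mg)-R_\ell(h)]=\min_g\mathbb E_P|Mg-h|.\tag{1}$$

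Maximizing over $h\in\mathcal H$ proves the first identity. When $P$ also varies, $P\omega$ ranges over the unit ball of $\ell_1$, and the same argument proves the second. ∎

The next lemma shows that information at precision $2^{-j}$ need only be released with probability about $2^{-j}$.

**Lemma 2 (Combining scales).** Let $Z_1,\dots,Z_J$ be randomized functions of $x$ such that $Z_j$ determines $Z_1,\dots,Z_{j-1}$. Let $t_j(x,y)$ be the total variation distance between the laws of $Z_j$ at $x$ and at $y$. Let $M$ release $(T,Z_T)$, where $T$ is independent and has probabilities $p_j=2^{-j}$ for $j<J$ and $p_J=2^{1-J}$. Then

$$\mathrm{TV}(M_x,M_y)\le\sum_j2^{1-j}t_j(x,y).\tag{2}$$

Suppose also that each $Z_j$ determines a nonempty closed interval $I_j\subseteq[0,1]$, with $|I_j|\le2^{-j-1}$ and $|I_J|\le\kappa$. Then there is a rule $g$ such that, for every decision $h$ and every $x$,

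$$|Mg(x)-h(x)|\le\kappa+\Pr\nolimits_x\Big(h(x)\notin\bigcap\nolimits_jI_j\Big).\tag{3}$$

*Proof.* Since $T$ is released, $\mathrm{TV}(M_x,M_y)=\sum_jp_jt_j(x,y)$. This gives (2).

For $j=2,\dots,J$ in turn, replace $I_j$ by $I_j\cap I_{j-1}$, or by a point of $I_{j-1}$ if the intersection is empty. The new intervals $[a_j,b_j]$ are nested, and they contain the intersection of the original ones. Put

$$\theta:=\frac{a_1}{1-b_1+a_1}\in[0,1],\qquad v_j:=(1-\theta)a_j+\theta b_j.$$

Then $v_1=\theta$. Define $g:=\theta$ if $T=1$, and $g:=\theta+(v_j-v_{j-1})/p_j$ if $T=j\ge2$. We have

$$v_j-v_{j-1}=(1-\theta)(a_j-a_{j-1})-\theta(b_{j-1}-b_j).$$

This lies in $[-\theta p_j,(1-\theta)p_j]$ because $b_{j-1}-a_{j-1}\le p_j$. Hence $g\in[0,1]$. Averaging $g$ over $T$ gives $v_J\in[a_J,b_J]$, which proves (3). ∎

### 6.2 Proof of Theorem 1

We first control the slack on average over a fixed distribution $w$ on ordered pairs of distinct points. A minimax argument will then handle all pairs at once. Let $w_1,w_2$ be the marginals of $w$, and set

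$$Q:=(P+w_1+w_2)/3,\qquad J:=\lceil\log_2(1/\epsilon)\rceil,\qquad k:=2J+4,\qquad\rho:=\epsilon^2/800.$$

For each $x$, let $\hat x$ be the centre of a covering ball containing it, so that $d(x,\hat x)\le\rho$. In this subsection $X\sim Q$ unless stated otherwise.

Consider a randomized function $Z$ of $x$ with finitely many values, and write $f_z(x):=\Pr(Z=z\mid x)$. Let $\Delta(a,b):=(a-b)^2/(a+b)$, with $\Delta(0,0):=0$. Define the *energy*

$$\mathcal E(Z):=\mathbb E_{(x,y)\sim w}\Big[d(x,y)^{-2}\sum_z\Delta(f_z(x),f_z(y))\Big].$$

By Cauchy–Schwarz,

$$\mathbb E_w\Big[\frac{\frac12\sum_z|f_z(x)-f_z(y)|}{d(x,y)}\Big]\le\sqrt{\mathcal E(Z)}.\tag{4}$$

Let $q_z:=\Pr(Z=z)$. Call a value $z$ with $q_z>0$ *$\delta$-settled* if every $h\in\mathcal H$ has a centre $\xi\in[0,1]$ with

$$\Pr\big(|h(\hat X)-\xi|>\delta\mid Z=z\big)\le2^{1-k}.$$

An unsettled value can be refined so that the added energy is paid for by added information.

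**Lemma 3 (Splitting).** Suppose $\delta\ge8k\rho$, $q_z>0$, and $z$ is not $\delta$-settled. One can append a random bit to the value $z$ so that $I(\hat X;Z)$ increases by some $G\ge2^{-k}q_z$, while $\mathcal E(Z)$ increases by at most $2000kG/\delta^2$.

*Proof.* Let $\mu$ be the law of $X$ given $Z=z$. Take $h\in\mathcal H$ with no centre, and let $\xi$ be a median of $h(\hat X)$ under $\mu$. Replacing $(h,\xi)$ by $(1-h,1-\xi)$ if necessary, we have $\mu(h(\hat X)>\xi+\delta)>2^{-k}$.

Let $s_i$ be the least $s$ with $\mu(h(\hat X)>s)\le2^{-i}$. Then $\mu(h(\hat X)\ge s_i)\ge2^{-i}$, $s_1\le\xi$, and $s_k>\xi+\delta$. Since $\sum_{i<k}i^{-1/2}\le2\sqrt k$, some $1\le i<k$ satisfies

$$\gamma:=s_{i+1}-s_i\ge\frac{\delta}{2\sqrt{ki}}\ge4\rho.$$

Append a bit $B$ that equals 1 with probability $\sin^2\theta(x)$, where

$$\theta(x):=\frac\pi2\,\mathrm{clip}\Big(\frac{h(x)-s_i-\gamma/4}{\gamma/2}\Big).$$

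The function $\theta$ is $(\pi/\gamma)$-Lipschitz. Since $|h(x)-h(\hat x)|\le\gamma/4$, we have $B=0$ outside $A:=\{x:h(\hat x)>s_i\}$, and $B=1$ whenever $h(\hat x)\ge s_{i+1}$.

*Information.* Given $Z=z$, the bit equals 1 with probability at most $\mu(A)\le2^{-i}$. So each value $\hat x$ with $h(\hat x)\ge s_{i+1}$ has $\mathrm{KL}(\mathrm{law}(B\mid\hat x,z)\,\|\,\mathrm{law}(B\mid z))\ge i$. Therefore

$$G=q_z\,I(\hat X;B\mid Z=z)\ge i\,2^{-i-1}q_z\ge2^{-k}q_z.$$

*Energy.* For $a,b>0$ and probability vectors $(\alpha_r),(\beta_r)$,

$$\sum_r\Delta(a\alpha_r,b\beta_r)-\Delta(a,b)=\Big(\frac{2ab}{a+b}\Big)^2\sum_r\frac{(\alpha_r-\beta_r)^2}{a\alpha_r+b\beta_r}\le4\min\{a,b\}\sum_r\Delta(\alpha_r,\beta_r).$$

Terms with $\alpha_r=\beta_r=0$ are omitted. The equality holds because both sides equal

$$\sum_r(a\alpha_r+b\beta_r)\Big(\frac{a\alpha_r-b\beta_r}{a\alpha_r+b\beta_r}-\frac{a-b}{a+b}\Big)^2.$$

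If $ab=0$, the leftmost expression is zero, so the bound still holds.

Apply this with $a=f_z(x)$, $b=f_z(y)$, and with $\alpha,\beta$ the laws of $B$ at $x,y$. Then

$$\sum_r\Delta(\alpha_r,\beta_r)\le2\sum_r(\sqrt{\alpha_r}-\sqrt{\beta_r})^2\le2(\theta(x)-\theta(y))^2\le\frac{2\pi^2d(x,y)^2}{\gamma^2},$$

and the sum vanishes unless $x$ or $y$ lies in $A$. Since $w_1+w_2\le3Q$, the energy increases by at most

$$\frac{8\pi^2}{\gamma^2}\,\mathbb E_w\big[f_z(x)\mathbf 1_A(x)+f_z(y)\mathbf 1_A(y)\big]\le\frac{24\pi^2}{\gamma^2}2^{-i}q_z\le\frac{96\pi^2k}{\delta^2}\,i2^{-i}q_z\le\frac{2000kG}{\delta^2}.\qquad∎$$

**Construction.** Let $\delta_j:=2^{-j-3}$ for $1\le j\le J$. From $k\le3\cdot2^J$ and $2^{-J}\ge\epsilon/2$ we get $\delta_j/(8k)\ge\epsilon^2/768\ge\rho$. So Lemma 3 applies at every scale.

Start from a constant $Z_0$, and obtain $Z_j$ from $Z_{j-1}$ in rounds. While the values that are not $\delta_j$-settled have total probability above $2^{-k}$, split all of them using Lemma 3. Each round gains at least $4^{-k}$ bits, and $I(\hat X;Z)\le\log_2N$, so the process stops.

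Let $H_j$ be the information gained in stage $j$. Then $\sum_jH_j\le\log_2N$, and

$$\mathcal E(Z_j)\le2000k\sum_{i\le j}\frac{H_i}{\delta_i^2},\qquad\text{so}\qquad\sqrt{\mathcal E(Z_j)}\le360\sqrt k\sum_{i\le j}2^i\sqrt{H_i}.$$

Let $M$ be the representation given by Lemma 2.

**Average slack.** By (2), (4) and Cauchy–Schwarz,

$$\mathbb E_w\frac{\mathrm{TV}(M_x,M_y)}{d(x,y)}\le\sum_j2^{1-j}\sqrt{\mathcal E(Z_j)}\le1440\sqrt k\sum_i\sqrt{H_i}\le1440\sqrt{kJ\log_2N}=:L^*.$$

**Cost.** Fix $h\in\mathcal H$. If $Z_j$ is $\delta_j$-settled with centre $\xi$, take $I_j:=[\xi-2\delta_j,\xi+2\delta_j]\cap[0,1]$. Otherwise take $I_j:=\{0\}$.

Since $\rho\le\delta_j$, the event $h(X)\notin I_j$ has probability at most $3\cdot2^{-k}$ under $Q$. As $P\le3Q$, it has probability at most $9\cdot2^{-k}$ under $P$. By (3) and Lemma 1,

$$\mathrm{CM}_P(M)\le2^{-J-1}+9J2^{-k}\le2^{-J}\le\epsilon.$$

**All pairs.** Consider the vectors $(\mathrm{TV}(M_x,M_y)/d(x,y))_{x\ne y}$, as $M$ ranges over representations of cost at most $\epsilon$. They form a convex set, because we may choose between two representations with an independent coin and release the coin.

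For every $w$, this set contains a vector whose $w$-average is at most $L^*$. By the minimax theorem, it contains a vector with all entries at most $2L^*$. Finally, $2L^*\le C\sqrt{\ln N}\ln(1/\epsilon)$. ∎

### 6.3 Proof of Theorem 2

**Constructions.** Draw an ultrametric $u$ as in Definition 4. Let $Z_j$ list the sets $\{y:u(x,y)\le2^{-i-1}\}$ for $i\le j$, and take $J$ so large that the last set is always $\{x\}$.

The lists at $x$ and $y$ agree when $u(x,y)\le2^{-j-1}$. So (2) gives

$$\mathrm{TV}(M_x,M_y)\le\mathbb E\sum_j2^{1-j}\mathbf 1\{u(x,y)>2^{-j-1}\}\le8\,\mathbb Eu(x,y)\le8U(d)\,d(x,y).$$

For $h\in\mathcal H$, let $I_j$ be the convex hull of the values of $h$ on the $j$th set. That set has diameter at most $2^{-j-1}$, so (3) applies with $\kappa=0$ and gives $Mg=h$. Hence $L_0(d)\le8U(d)$.

Now release this representation with probability $1/(8U(d))$, and a null symbol otherwise. The slack is at most 1. A user who takes the best constant decision on the null symbol obtains a $1/(8U(d))$ fraction of the trusted gain.

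**Converses.** It suffices to prove the following claim for $\alpha\in(0,1]$:

$$\text{if for every }h\in\mathcal H\text{ some }g\text{ has }Mg=\alpha h,\text{ then }\ U(d)\le256L(M)/\alpha.\tag{5}$$

Zero cost is the case $\alpha=1$. If instead the user obtains $\alpha$ times the trusted gain on every task, then for all $\ell$ and $h\in\mathcal H$,

$$\min_gR_\ell(Mg)\le(1-\alpha)R_\ell(0)+\alpha R_\ell(h)=R_\ell(\alpha h).$$

Identity (1) then gives the hypothesis of (5).

The difficulty in proving (5) is that an output that locates $x$ precisely is useful at many scales. The next lemma shares outputs among the scales without counting them repeatedly.

**Lemma 4 (Sharing mass among scales).** Let $\mathcal A_0\supseteq\dots\supseteq\mathcal A_J$ be finite sets. Consider nonnegative vectors $\mu$ on $\mathcal A_0$ with $\mu(\mathcal A_j)\ge2^{-j-1}$ for $1\le j\le J$. One can assign to each such $\mu$ probability vectors $\nu^j(\mu)$, supported on $\mathcal A_j\cap\operatorname{supp}\mu$, so that

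$$\sum_{j=1}^J2^{-j}\|\nu^j(\mu)-\nu^j(\tilde\mu)\|_1\le64\|\mu-\tilde\mu\|_1.$$

*Proof.* Put $W_J:=\mu|_{\mathcal A_J}$. For $j=J,\dots,1$ define

$$r_j:=\|W_j\|_1,\qquad\theta_j:=\tfrac18\sqrt{2^{-j}/r_j},\qquad\nu^j:=W_j/r_j,\qquad W_{j-1}:=(1-\theta_j)W_j+\mu|_{\mathcal A_{j-1}\setminus\mathcal A_j}.$$

Let $m_j:=\mu(\mathcal A_j)$. We check by downward induction that $W_j\ge0$ and $m_j/2\le r_j\le m_j$. The mass removed before step $j$ is

$$\sum_{i>j}\theta_ir_i\le\frac{\sqrt{m_j}}8\sum_{i>j}2^{-i/2}\le\frac{\sqrt2\,m_j}{8(\sqrt2-1)}\le\frac{m_j}2.$$

Thus $r_j\ge m_j/2\ge2^{-j-2}$ and $\theta_j\le1/4$, which continues the induction.

Now differentiate along the segment from $\mu$ to $\tilde\mu$, on which the hypothesis continues to hold. We have $\dot\theta_j=-\theta_j\dot r_j/(2r_j)$ and $|\dot r_j|\le\|\dot W_j\|_1$. Therefore

$$\|\dot W_{j-1}\|_1\le(1-\theta_j/2)\|\dot W_j\|_1+\|\dot\mu|_{\mathcal A_{j-1}\setminus\mathcal A_j}\|_1.$$

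Summing over $j$ gives $\sum_j\theta_j\|\dot W_j\|_1\le2\|\dot\mu\|_1$. Also $\|\dot\nu^j\|_1\le2\|\dot W_j\|_1/r_j$, and $2^{-j}/r_j=64\theta_j^2\le16\theta_j$. Hence $\sum_j2^{-j}\|\dot\nu^j\|_1\le64\|\dot\mu\|_1$. Integrating along the segment proves the lemma. ∎

*Proof of (5).* Call $\{y:M(z|y)>0\}$ the *candidate set* of an output $z$. Let $\mu_x$ be its law under $M_x$. Then $\mu_x$ is supported on sets containing $x$, and $\|\mu_x-\mu_y\|_1\le2L(M)d(x,y)$. Let $\mathcal A_j$ be the family of nonempty sets of diameter at most $2^{-j}$. Take $J\ge1$ so that $\mathcal A_J$ contains only singletons.

Fix $x$ and $j$, and put $\delta:=2^{-j-1}$. The decision $h:=\max\{0,\delta-d(x,\cdot)\}$ is fair, so $Mg=\alpha h$ for some $g$. This $g$ vanishes on almost every output whose candidate set contains a point at distance at least $\delta$ from $x$. Hence $\mu_x(\mathcal A_j)\ge Mg(x)=\alpha2^{-j-1}$. We may therefore set $\nu^j_x:=\nu^j(\mu_x/\alpha)$.

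By correlated sampling [20], any finite family of probability vectors can be coupled so that the samples from any two differ with probability at most their $\ell_1$ distance. For each $j$, use such a coupling to draw labels $A_j(x)\sim\nu_x^j$ for all $x$.

For $x\ne y$, put $u(x,y):=2^{1-j}$, where $j\ge1$ is the least index with $A_j(x)\ne A_j(y)$. Such an index exists because $A_J(x)=\{x\}$, and $u$ is an ultrametric. It dominates $d$: either $j=1$, or $x$ and $y$ lie in a common member of $\mathcal A_{j-1}$. By Lemma 4,

$$\mathbb Eu(x,y)\le\sum_j2^{1-j}\|\nu^j_x-\nu^j_y\|_1\le256L(M)\,d(x,y)/\alpha.\qquad∎$$

### 6.4 Proof of Theorem 3

The upper bound follows from Theorems 1 and 2 and the bound $U(d)\le C\ln n$ [10]. The zero-cost construction reproduces every fair decision exactly, so it applies to any $P$.

For the lower bound, we show that a fair representation has a single information budget for all scales. We then show that low cost forces it to spend at every scale.

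**Lemma 5 (Information across scales).** Let $q=2^J$, and let $X$ be uniform on $\{0,\dots,q-1\}^m$. Suppose $\mathrm{TV}(M_x,M_y)\le t$ whenever $\|x-y\|_1=1$. Then

$$\sum_{j=1}^J2^{-j}\,I(X\bmod2^j;Z)\le32mt.$$

*Proof.* By the chain rule,

$$I(X\bmod2^j;Z)\le\sum_iI(X_i\bmod2^j;\,Z,X_{-i}).$$

Fix $i$. Let $\pi$ be the law of $X_i$ given $(Z,X_{-i})$, and let $V:=\sum_{s=0}^{q-2}|\pi(s+1)-\pi(s)|$. Then

$$\mathbb EV=q^{-m}\sum_{x:\,x_i\le q-2}\ \sum_z\big|M(z|x+e_i)-M(z|x)\big|\le2t.$$

Under $\pi$, the probabilities of any two residues modulo $2^j$ differ by at most $V$. So the law of the residue has $\chi^2$-divergence at most $4^jV^2$ from uniform, and hence relative entropy at most $\ln(1+4^jV^2)$.

Use $\ln(1+s^2)\le\min\{s^2,4\sqrt s\}$ with $s=2^jV$, and sum separately over $s\le1$ and $s>1$. This gives

$$\sum_j2^{-j}\ln(1+4^jV^2)\le V\Big(2+\frac4{1-2^{-1/2}}\Big)\le16V.$$

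Take expectations and sum over $i$. ∎

**Step 1: a bound for constant $\epsilon$.** Let $m:=\lfloor\log_2n\rfloor$. Let $X$ be uniform on $\{0,1\}^m$, with $d(x,y):=\min\{1,20\|x-y\|_1/\sqrt m\}$. Put $v_i:=(-1)^{X_i}$. For $\sigma\in\{\pm1\}^m$, put

$$s:=\langle\sigma,v\rangle/\sqrt m,\qquad h_\sigma:=\mathrm{clip}(1/2+10s)\in\mathcal H.$$

Since $\mathbb Es^2=1$ and $\mathbb Es^4\le3$, Hölder's inequality gives $\mathbb E|s|\ge1/\sqrt3$. Also $(h_\sigma-1/2)s\ge|s|/2-1/160$ and $\mathbb Es=0$. So $\mathbb E[h_\sigma s]\ge0.28$.

If $\mathrm{CM}_P(M)\le1/20$, Lemma 1 and Cauchy–Schwarz give a rule $g_\sigma$ with

$$\mathbb E[g_\sigma(Z)s]\ge0.28-\sqrt{1/20}\ge0.05.$$

Average over uniform $\sigma$, and apply Pinsker's inequality to the independent coordinates of $X$:

$$0.05\le\frac{\mathbb E|\langle\sigma,\mathbb E[v|Z]\rangle|}{\sqrt m}\le\sqrt{\frac{\mathbb E\|\mathbb E[v|Z]\|_2^2}m}\le\sqrt{\frac{2I(X;Z)}m}.$$

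Lemma 5 with $J=1$ and $t=20L(M)/\sqrt m$ gives $L(M)\ge c\sqrt m$. Hence

$$\Lambda(n,\epsilon)\ge c\sqrt{\ln n}\qquad\text{for all }n\ge2,\ \epsilon\le1/20.\tag{6}$$

**Step 2: a multiscale instance.** Let $J\ge1$, $K:=4096J$ and $m\ge K$, and suppose $\epsilon\le e^{-2K}$. Set

$$q:=2^J,\qquad\beta:=\sqrt{K/m},\qquad\tau:=\beta m/8=8\sqrt{Jm}.$$

Let $X$ be uniform on $\{0,\dots,q-1\}^m$, with $d(x,y):=\min\{1,2\pi\|x-y\|_1/(q\tau)\}$. Suppose $\mathrm{CM}_P(M)\le\epsilon$.

Fix $1\le j\le J$. Put $\delta:=2^{j-J}$ and $v(x):=(\cos(2\pi x_i/2^j))_{i\le m}$. The coordinates of $v(X)$ are independent, with mean zero and second moment at least $1/2$. For $\sigma\in\{\pm1\}^m$ define

$$h_\sigma(x):=\delta\,\mathrm{clip}\big(\langle\sigma,v(x)\rangle/\tau-1\big).$$

Each $h_\sigma$ is fair, so some rule $g_\sigma$ has $\mathbb E|h_\sigma-Mg_\sigma|\le\epsilon$.

Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let

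$$F:=\{\langle v(X),v(X')\rangle\ge m/16\}.$$

We will show that $\Pr(F)\ge\delta/4$.

First let $\sigma$ be uniform and independent of $(X,Z,X')$. Consider the two $[0,1]$-valued variables

$$|h_\sigma(X)-Mg_\sigma(X)|\qquad\text{and}\qquad g_\sigma(Z)\,\mathbf 1\{\langle\sigma,v(X')\rangle\le\tau\}.$$

Both have mean at most $\epsilon$. For the second, note that $(X',Z)$ has the same law as $(X,Z)$, and that $h_\sigma$ vanishes where $\langle\sigma,v\rangle\le\tau$.

Next define a tilted law $\Pr_*$. It keeps the law of $(X,Z,X')$, and given these it draws the $\sigma_i$ independently with means $\beta v_i(X)$. Its density is $\prod_i(1+\beta\sigma_iv_i(X))$, which has second moment at most $(1+\beta^2)^m\le e^K$. By Cauchy–Schwarz, both variables above have tilted mean at most $\sqrt{e^K\epsilon}\le e^{-K/2}$. Since $\mathbb E_*Mg_\sigma(X)=\mathbb E_*g_\sigma(Z)$, it follows that

$$\mathbb E_*h_\sigma(X)\le\Pr\nolimits_*\big(\langle\sigma,v(X')\rangle>\tau\big)+2e^{-K/2}.\tag{7}$$

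We bound both sides of (7) with Hoeffding's inequality.

- We have $\|v(X)\|_2^2\ge3m/8$ except with probability $e^{-m/32}$. In that case $\langle\sigma,v(X)\rangle$ has conditional mean at least $3\tau$, so it is at least $2\tau$ except with probability $e^{-K/128}$. Hence the left side of (7) is at least $\delta/2$.
- Outside $F$, the conditional mean of $\langle\sigma,v(X')\rangle$ is at most $\tau/2$. Hence the right side of (7) is at most $\Pr(F)+e^{-K/512}+2e^{-K/2}$.

Since $K=4096J$ and $\delta\ge2^{1-J}$, we obtain $p:=\Pr(F)\ge\delta/4\ge2^{-J-1}$.

**Step 3: counting information.** If $X$ and $X'$ were independent, Hoeffding's inequality would give $F$ probability $p_0\le e^{-m/512}$. The event $F$ depends only on $(X\bmod2^j,X')$. By data processing,

$$I(X\bmod2^j;Z)\ge I(X\bmod2^j;X')\ge p\ln\frac p{p_0}-p\ge p\Big(\frac m{512}-3J\Big)\ge\frac{\delta m}{4096}.$$

Substitute this into Lemma 5, using $2^{-j}\delta=1/q$:

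$$\frac{Jm}{4096q}\le32m\cdot\frac{2\pi L(M)}{q\tau}.$$

Therefore $L(M)\ge cJ\sqrt{Jm}$.

**Step 4: choosing parameters.** Given $n$ and $\epsilon$, let

$$J:=\Big\lfloor\min\Big\{\frac{\ln(1/\epsilon)}{8192},\ \frac{\sqrt{\log_2n}}{128}\Big\}\Big\rfloor.$$

If $J=0$, then $\Phi\le C\sqrt{\ln n}$ and (6) suffices. Otherwise take $m:=\lfloor(\log_2n)/J\rfloor$. The conditions of Step 2 hold, the grid has at most $n$ points, and $Jm\ge\frac12\log_2n$. So $\Lambda(n,\epsilon)\ge cJ\sqrt{\ln n}\ge c\Phi$. ∎

### 6.5 Proof of Theorem 4

**Upper bounds.** Part (a) follows from the zero-cost construction and [10].

For (b) we use a theorem of Charikar et al. [22]. For each $D>0$, a finite subset of $\mathbb R^m$ has a random partition into cells of diameter at most $D$ that separates any $x,y$ with probability at most $C\sqrt m\|x-y\|_2/D$.

Draw such a partition for each $D=2^{-j-1}$, where $1\le j\le J:=\lceil\log_2(1/\epsilon)\rceil$. Let $Z_j$ list the cells of $x$ in the first $j$ partitions. Then $t_j(x,y)\le C2^j\sqrt m\|x-y\|_2$, so (2) gives slack at most $CJ\sqrt m$. For $h\in\mathcal H$, let $I_j$ be the convex hull of the values of $h$ on the $j$th cell. Then (3) gives $\|Mg-h\|_\infty\le\epsilon$.

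**Lower bounds.** Let $p\in\{1,2\}$, let $J\ge1$ satisfy $2^{1-J}\ge20\epsilon$, and put $q:=2^J$. On $\{0,\dots,q-1\}^m$ take

$$d(x,y):=\min\{1,\ 8\|x-y\|_p/(qm^{1/p})\}.$$

Suppose $\sup_P\mathrm{CM}_P(M)\le\epsilon$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^m$ of even size, with minimum distance at least $m/4$ and $\ln|\mathcal C|\ge m/16$.

Fix $1\le j\le J$, and put $r:=2^j$ and $\delta:=r/q\ge20\epsilon$. Draw $a\in\mathbb Z_r^m$ and $b\in\mathcal C$ uniformly and independently. Then draw $X$ uniformly from

$$B_{a,b}:=\{x:x\equiv a+(r/2)b\pmod r\}.$$

The variable $X$ is uniform on the grid, and $I(X\bmod r;Z)=I(a,b;Z)\ge I(b;Z\mid a)$.

Condition on $a$. The sets $B_{a,b}$ for distinct codewords are at distance at least $\delta$. For $D\subset\mathcal C$ of size $|\mathcal C|/2$, define

$$h_D(x):=\max\Big\{0,\ \delta-d\Big(x,\bigcup_{b'\in D}B_{a,b'}\Big)\Big\}.$$

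This decision is fair, and $h_D(X)=\delta\,\mathbf 1\{b\in D\}$. Let $\pi$ be the law of $b$ given $Z$. By Lemma 1, some rule $g_D$ satisfies

$$\mathbb Eg_D(Z)\ge\delta/2-\epsilon\qquad\text{and}\qquad\mathbb E[g_D(Z)(1-\pi(D))]\le\epsilon.$$

Hence $\Pr(\pi(D)>3/4)\ge\delta/2-5\epsilon\ge\delta/4$.

Let $\pi_0$ be uniform on $\mathcal C$. For fixed $\pi$ and uniformly random $D$, the variable $\pi(D)$ has mean $1/2$ and variance at most $\|\pi-\pi_0\|_2^2/2$. Chebyshev's inequality therefore gives $\mathbb E\|\pi-\pi_0\|_2^2\ge\delta/32$.

Put $s_0:=1/|\mathcal C|$ and $\psi(s):=s\ln(s/s_0)-s+s_0$. By Taylor's formula, $\psi(s)/(s-s_0)^2$ is decreasing in $s$, since $\psi''$ is decreasing. On $[0,1]$ this ratio is thus at least $\psi(1)\ge\frac14\ln|\mathcal C|$. Summing over codewords gives

$$\mathrm{KL}(\pi\|\pi_0)\ge\tfrac14\ln|\mathcal C|\cdot\|\pi-\pi_0\|_2^2.$$

So $I(X\bmod2^j;Z)\ge\delta m/2048$ for every $j$. Lemma 5 now yields $L(M)\ge cJm^{1/p}$.

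For (a), take $p=1$, $J=1$ and $m=\lfloor\log_2n\rfloor$. For (b), take $p=2$ and $J=\lfloor\log_2(1/(10\epsilon))\rfloor$. ∎

### 6.6 Proof of Theorem 5

We have $\mathrm{KL}(M_x\|M_y)=\frac12\sum_t\|F_t(x)-F_t(y)\|_2^2\le Td(x,y)^2/2$. Pinsker's inequality gives the bound on the slack.

Condition on $Z_{<t}$. Let $p_x$ be the density of $Z_t$ at input $x$, and let $\bar p$ be the average of $p_X$. Then

$$\mathbb E\,\mathrm{KL}(p_X\|\bar p)\ge\mathbb E\|\sqrt{p_X}-\sqrt{\bar p}\|_2^2\ge\tfrac12\mathbb E\|\sqrt{p_X}-\sqrt{p_{X'}}\|_2^2.$$

With $s:=\|F_t(x)-F_t(y)\|_2\le1$, we have $\|\sqrt{p_x}-\sqrt{p_y}\|_2^2=2(1-e^{-s^2/8})\ge s^2/5$.

Every $h\in\mathcal H$ is feasible in step 2 of the procedure, so

$$I(X;Z_t\mid Z_{<t})\ge\frac{\mathbb E(h(X)-h(X'))^2}{20}=\frac{\mathbb E\operatorname{Var}(h(X)\mid Z_{<t})}{10}\ge\frac{\mathbb E\operatorname{Var}(h(X)\mid Z_{\le T})}{10}.$$

The left sides sum to at most $H(P)$. Hence the rule $g:=\mathbb E[h(X)\mid Z_{\le T}]$ satisfies $\mathbb E|h-Mg|\le\sqrt{10H(P)/T}$. Lemma 1 completes the proof. ∎
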